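# No Shortcut to the Lagrangian: The Complexity of Identifying Robots with Coupled Joints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many measurements are needed to identify a rigid-body robot of unknown geometry whose $n$ revolute joints are driven by $N$ motors through a known linear transmission. The analytic model of such a robot has $O(n)$ parameters, whereas a generic Lagrangian kernel fits on the order of $n^N$ coefficients. We prove that, in the worst case, efficient algorithms cannot exploit this difference. If factoring is subexponentially hard, then for each fixed $N$ every polynomial-time learner needs $n^N/\operatorname{polylog} n$ measurements, even if it chooses its experiments adaptively. A Lagrangian kernel needs $O(n^N)$ and is therefore optimal up to logarithmic factors. Exhaustive search needs only $n\operatorname{polylog} n$ on the same hard robots. For fixed kernels, and for arbitrary learners that must be uniformly accurate, the lower bound is unconditional. The proof compiles a Boolean formula into the gravity torque of a gimbal whose inertial torque reveals almost nothing about its geometry.**

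***Index Terms*—Lagrangian Systems, System Identification, Closed-Loop Robots, Sample Complexity, Pseudorandom Functions.**

## I. Introduction

Robot dynamics can be identified with an analytic model or with a learning model. When the kinematics is known, the analytic model is linear in the inertial parameters, and its identification is well understood [1], [2]. When the kinematics is unknown, the model still has only a few parameters per joint, but fitting them is a nonconvex problem.

Cheng and Huang [3] avoided this problem by placing the Lagrangian in a reproducing kernel Hilbert space (RKHS) and applying the Euler-Lagrange operator to the kernel. Their Lagrangian kernels use only inputs and outputs, and extend to closed-loop robots through the Jacobian of the constraints [3, eq. (48)]. Their motivation was the curse of dimensionality in large systems, but their convergence theorem gives no rate. Other kernels build in more rigid-body structure [4], [5]. This raises a basic question: can a computationally efficient learner approach the small number of measurements that the analytic model would need?

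We answer this question for robots with coupled joints, that is, closed-loop robots whose constraint Jacobian is a constant integer matrix. Gears, belts and parallelogram loops give constraints of this kind. For $N$ motors and size $n$, we show under a standard cryptographic assumption that the number $M^*$ of measurements needed by an efficient learner satisfies

$$\left(\frac{n}{(N\log n)^{C}}\right)^{N}\le M^*\le (N+1)\left(1+\frac{4n}{N}\right)^{N}. \tag{1}$$

A Lagrangian kernel attains the upper bound, by a routine argument. The lower bound is our main result. It applies to every model class, including analytic models and neural networks.

Earlier results concern different questions. Finite-sample guarantees are available for nonlinear systems with known features [6], and poor controllability can make linear systems statistically hard to learn [7]. Linkages realize arbitrary compact manifolds as components of their configuration spaces [8]. With massless auxiliary parts they approximate arbitrary metrics [9], and their motion planning is computationally hard [10]. We know of no earlier computational lower bound for identifying a robot from its torques.

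Several ideas in the proof are borrowed. Cryptographic lower bounds for learning appear in [11], [12], and the resulting gaps in sample complexity in [13]. Masking the transitions between Boolean values is used for neural networks in [14], [15]. Computing with commutators is Barrington's idea [16], adapted to rotations in [17]. Completing and factoring quaternion polynomials comes from composite pulses [18], [19] and linkage synthesis [20]. Counter-rotation is a classical balancing device [21].

The obstacle specific to mechanics is that every link has inertia, so the motors feel the intermediate steps of any computation. We cancel this signal using link inertias equal to 1 or 2, and with only polylogarithmic overhead for fixed $N$. The small overhead is what gives the sharp exponent in (1).

Section II constructs the robots, and Section III derives the bounds. Section IV discusses their scope, and Section V concludes. The longer proofs are in the appendices.

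## II. Boolean Formulas in Rigid-Body Dynamics

### A. Robots with Coupled Joints

Logarithms have base 2, and $|\cdot|$ is the Euclidean norm. The states $x=(q,\dot q,\ddot q)$ range over

$$\mathcal X=(\mathbb R/2\pi\mathbb Z)^N\times[-1,1]^N\times[-1,1]^N .$$

Expectations over a pose $q$ use the uniform distribution.

**Definition 1**

*A* coupled robot *is a tree of rigid links on a fixed base, under uniform gravity, with revolute joint angles $\theta=Gq$. Here $q$ lists the $N$ motor angles, and the* transmission *$G$ is an integer matrix with no zero row or column. The* size *of the robot is $n=\sum_i n_i$, where $n_i=\sum_k|G_{ki}|$.*

The transmission is an ideal constraint. If $\mathcal L(q,\dot q)$ is the Lagrangian of the tree restricted to $\theta=Gq$, the motor torques are

$$\tau(x)=\frac{d}{dt}\frac{\partial\mathcal L}{\partial\dot q}-\frac{\partial\mathcal L}{\partial q}.$$

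We call $g(q)=\tau(q,0,0)$ the *holding torque*. It is the gradient of the potential energy.

We identify $\mathbb R^3$ with the pure quaternions, with $\mathbf k$ pointing upward. A unit quaternion $X$ acts by $v\mapsto XvX^{-1}$ and has angular velocity $2\dot XX^{-1}$.

**Definition 2**

*A* gimbal *is a serial coupled robot in which all axes pass through a fixed point $O$, each joint angle equals one motor angle, and link $k$ has inertia tensor $J_kI$ about $O$.*

The size of a gimbal is its number of joints. Link $k$ has orientation

$$X_k=Y_1\cdots Y_k,\qquad Y_k=a_k\,e^{\mathbf i\theta_k/2}\,a_k', \tag{2}$$

where the constant unit quaternions $a_k,a_k'$ are the *mounting rotations*. Factors of this form include $e^{u\theta_k/2}$ for every unit vector $u$. They are closed under inversion and under multiplication by constant unit quaternions.

The Lagrangian of a gimbal is

$$\mathcal L=\sum_k 2J_k|\dot X_k|^2-\sum_k\langle\mathbf k,X_kh_kX_k^{-1}\rangle, \tag{3}$$

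where $h_k$ is the weight of link $k$ times its center of mass in the link frame. Every pair $J_k>0$, $h_k\in\mathbb R^3$ is realized by a rigid body of sufficiently large mass.

In our gimbals, two links carry *loads* $h=\pm\mathbf k$, and all other $h_k$ vanish. The derivative of the potential in each joint angle is then at most 2 in absolute value, so

$$|g(q)|\le 2n. \tag{4}$$

### B. A Mechanical Formulation of Boolean Formulas

Fix $K=2^\ell\ge2$ and cut each motor circle into $K$ equal half-open arcs. This divides the poses into $K^N$ cells. Let $b(q)\in\{0,1\}^{N\ell}$ be the binary address of the cell containing $q$.

A *formula* $F(\kappa,b)$ is built from two-input AND gates and NOT gates. Its inputs are the bits of an address $b$ and of a key $\kappa$. Its depth is the largest number of AND gates on a path.

We temporarily allow joint angles $\theta_k=\phi(q_i)$ for certain periodic functions $\phi$, called *cams*. Put $\eta=\pi/(8NK)$, and let $\rho(\theta)$ be the distance from $\theta$ to the nearest endpoint of an arc. Fix an integer $p\ge4$. To *smooth* a function, convolve it $p$ times with the uniform density on $[-\eta/p,\eta/p]$. We use two kinds of cam.

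- For $1\le j\le\ell$, the digit cam $\phi_j$ is $\pi$ times the smoothed $j$th digit of the arc number. It equals $\pi$ times that digit where $\rho>\eta$.
- The mask cam $\phi_0$ is $\pi$ times the smoothed indicator of $\{\rho>3\eta\}$. It equals $0$ where $\rho<2\eta$ and $\pi$ where $\rho>4\eta$.

The first step writes a formula into the potential energy.

**Proposition 1**

*For every formula $F$ of depth $d$, there is a gimbal with $L\le6(4^d+4N^2)$ cam joints and two loads whose potential is*

$$(-1)^{F(\kappa,b(q))}\,V_0(q).$$

*Only its mounting rotations depend on $\kappa$. The $C^2$ function $V_0$ does not depend on $F$ or $\kappa$. It has period $2\pi/K$ in every coordinate, vanishes near the cell walls, and satisfies*

$$\Gamma:=\mathbb E_q|\nabla V_0(q)|^2\ge NK^2/\pi^2. \tag{5}$$

*Proof:* See Appendix A. □

The second step removes the mounting rotations from the kinetic energy.

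**Proposition 2**

*In a gimbal with $L$ cam joints of angles $\theta_1,\dots,\theta_L$, each joint can be replaced by a stack of coaxial joints with the same cam and motor, so that the original links keep their orientations. The new gimbal has $S<(2L+1)^2$ links, and their angular velocities satisfy*

$$\sum_{s=1}^S|\Omega_s|^2=\sum_{j=1}^L\nu_j\dot\theta_j^2 . \tag{6}$$

*The stack sizes and the numbers $\nu_j>0$ depend only on $L$.*

*Proof:* See Appendix A. □

The third step replaces a cam by ordinary joints, whose links must be balanced in turn.

**Proposition 3**

*Let $m=16NKp^2$, and suppose that $2^p\ge m^3$. For each cam $\phi$, there is a* module *of $7m$ gimbal joints with a common angle $\theta$ and link inertias in $\{1,2\}$, with the following properties.*

*1. The orientation $B(\theta)$ of its last link relative to its base satisfies*

$$\max_{0\le j\le2}\ \big\|(B-e^{\mathbf i\phi/2})^{(j)}\big\|_\infty\le m^42^{-p/2}. \tag{7}$$

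*For $j\le2$, the $j$th derivatives of $B$ and $e^{\mathbf i\phi/2}$ are bounded by $m^j$.*

*2. If its base has angular velocity $\Omega$, the kinetic energy of all its links together is*

$$\tfrac12(8m+3)|\Omega|^2+\tfrac12\lambda_\phi(\theta)\dot\theta^2, \tag{8}$$

*where the function $\lambda_\phi$ depends only on the module.*

*Proof:* See Appendix A. □

These steps combine into the following theorem.

**Theorem 1**

*Let $F$ be a formula of depth $d$, and let $0<\varepsilon<1$. There is a family of gimbals, indexed by $\kappa$, with two loads, link inertias in $\{1,2\}$, no cams, and size*

$$n=O\!\left(K\,16^dN^5\,\big(d+\log(NK/\varepsilon)\big)^2\right). \tag{9}$$

*Its members differ only in their mounting rotations. There are functions $D_1,\dots,D_N$, independent of $\kappa$, with the following property. For $f:\{0,1\}^{N\ell}\to\{0,1\}$, let $\tau_f$ be the inverse dynamics of*

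$$\mathcal L_f=\frac12\sum_{i=1}^ND_i(q_i)\dot q_i^2-(-1)^{f(b(q))}V_0(q). \tag{10}$$

*Then the inverse dynamics $\tau$ of the member with key $\kappa$ satisfies*

$$\sup_{x\in\mathcal X}|\tau(x)-\tau_{F(\kappa,\cdot)}(x)|\le\varepsilon. \tag{11}$$

*Proof:* Apply Propositions 1 and 2. Let $X_1,\dots,X_S$ be the link orientations of the resulting cam gimbal, and append one more cam joint at its tip.

Replace every cam joint $a\,e^{\mathbf i\phi(q_i)/2}a'$ and its link by the module for $\phi$. Absorb $a$ into the first joint of the module and $a'$ into the last. Place each load on the last link of the corresponding module. The result has $n=7m(S+1)$ ordinary joints, and only its mounting rotations depend on $\kappa$.

Let $\tilde X_s$ be the orientation at the end of module $s$. Write $i(s)$ for its motor and $\lambda_s$ for its function in (8). The first module stands on the ground, so the total kinetic energy is

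$$2(8m+3)\sum_{s=1}^S|\dot{\tilde X}_s|^2+\frac12\sum_{s=1}^{S+1}\lambda_s(q_{i(s)})\,\dot q_{i(s)}^2 .$$

Suppose that we substitute $X_s$ for $\tilde X_s$, both here and in the potential. By (6), the kinetic energy takes the form in (10), with $D_i$ independent of $\kappa$. By Proposition 1, the whole Lagrangian becomes exactly $\mathcal L_{F(\kappa,\cdot)}$.

It remains to bound the effect of this substitution. Let $\xi=m^42^{-p/2}$. Both $X_s$ and $\tilde X_s$ are products of at most $S$ unit factors. By the product rule, their partial derivatives of order at most two are bounded by $n^2$. By (7) and telescoping, corresponding derivatives differ by at most $S^3m^2\xi\le n^3\xi$.

A term $2|\dot X|^2$ contributes $4\langle\ddot X,\partial_iX\rangle$ to the torque of motor $i$. Since $(8m+3)S\le2n$ and $N\le n$, the substitution changes the torque on $\mathcal X$, including its gravity part, by

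$$O(n^9\xi)=O(n^{13}2^{-p/2}).$$

Finally, $n=O(K16^dN^5p^2)$. Take $p=\lceil C(d+\log(NK/\varepsilon))\rceil$ with a large absolute constant $C$. This gives $2^p\ge m^3$, (9) and (11). □

### C. Interpretation

The model (10) is a table of $K^N$ signs, one for each cell. A measurement reveals at most the sign of the cell in which it is taken, whatever the velocity and acceleration.

The size (9), on the other hand, is nearly linear in $K$. For fixed $N$ and a shallow formula, a robot with about $K$ joints therefore displays a table with $K^N$ entries. If these entries look independent to a learner, it must measure them one at a time.

## III. Application to Identifying Inverse Dynamics

### A. The Learning Problem

A learner knows $G$ and chooses states $x_1,\dots,x_M\in\mathcal X$, possibly at random and adaptively. It receives

$$y_j=\tau(x_j)+\sigma\zeta_j,$$

where the $\zeta_j$ are independent standard Gaussian vectors. This covers independent sampling and sampling along prescribed trajectories. The learner also knows every joint angle, since $\theta=Gq$.

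For the lower bounds, we ask only for a prediction $\hat g(q)$ of the holding torque at a new random pose. Define

$$\mathcal R=\mathbb E|\hat g(q)-g(q)|^2,\qquad \mathcal R_0=\mathbb E|g(q)|^2 .$$

The expectations include the robot when it is random, and the learner may depend on its distribution. Predicting zero gives the risk $\mathcal R_0$.

A learner has *complexity* at most $T$ if its experiments and its prediction are computed by a randomized Boolean circuit of size $T$. Such a circuit reads and writes finitely many binary digits, with angles expressed in turns. Every polynomial-time algorithm has polynomial complexity.

A learner is *linear* if its states do not depend on the measurements and $\hat g(q)$ is affine in $(y_1,\dots,y_M)$. Regularized least squares with any kernel and regularization fixed in advance is linear.

**Assumption 1**

*There is a constant $C_0$ such that the following holds for all large $t$. For some formula $F_t(\kappa,b)$ with $b\in\{0,1\}^t$ and depth at most $C_0\log t$, and some distribution of $\kappa$, no randomized oracle circuit of size $2^t$ distinguishes $F_t(\kappa,\cdot)$ from a uniformly random function with advantage above $2^{-t}$.*

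Naor and Reingold [22] constructed pseudorandom functions of logarithmic depth, with polynomial security reductions from factoring Blum integers and from the decisional Diffie-Hellman problem. Suppose that, for some $\gamma>0$, one of these problems on $k$-bit instances cannot be solved with advantage $2^{-k^\gamma}$ by circuits of size $2^{k^\gamma}$. Taking $k$ to be a sufficiently large power of $t$ then gives Assumption 1. The key may include any data precomputed from the secret.

### B. Upper Bounds

Consider the scalar kernel

$$k_L(x,x')=\big(1+\langle\dot q,\dot q'\rangle^2\big)\prod_{i=1}^N\ \sum_{|k|\le2n_i}\cos k(q_i-q_i'). \tag{12}$$

Its Lagrangian kernel is obtained by applying the Euler-Lagrange operator in both arguments [3, Theorem 1].

**Proposition 4**

*Least squares with this Lagrangian kernel, on a fixed set of at most $(N+1)(1+4n/N)^N$ states, achieves $\mathcal R\le N(N+1)\sigma^2$ for every coupled robot with transmission $G$. At every velocity and acceleration allowed in $\mathcal X$, the root-mean-square error of the full torque over $q$ is $O(nN^3\sigma)$.*

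*Proof:* See Appendix B. □

**Proposition 5**

*Consider a gimbal with two given loads and arbitrary unknown mounting rotations. For $\sigma\le1$ and $0<\gamma\le1/2$, exhaustive search achieves $\mathcal R\le\gamma n^2$ from $O(\gamma^{-2}n\log(n/\gamma))$ random static measurements.*

*Proof:* See Appendix B. □

### C. Lower Bounds

**Theorem 2**

*There are constants $C$ and $t_0$ with the following property. Let $N\ge1$, let $K\ge2$ be a power of two, let $t\ge\max(t_0,N\log K)$ be an integer, and let $2^{-t}\le\sigma\le1$. Each statement below holds for some random gimbal of size $n\le Kt^C$. Only its mounting rotations are random, its link inertias are in $\{1,2\}$, and $\mathcal R_0\ge NK^2/10$.*

*1. Under Assumption 1, every learner of complexity at most $2^t$ satisfies*

$$\mathcal R\ge\left(1-\frac{M}{K^N}-2^{-t}\right)\mathcal R_0. \tag{13}$$

*2. Unconditionally, every linear learner satisfies (13).*

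*3. Unconditionally, every learner satisfies*

$$\Pr\Big[\sup_q|\hat g(q)-g(q)|\le K/4\Big]\le\frac{M+1}{K^N}+2^{-t}.$$

*Proof:* See Appendix B. □

To compare the bounds, consider coupled robots with $N$ motors, size at most $n$, and $|\tau|\le n^5$ on $\mathcal X$. The last condition only limits the number of digits in a measurement. The gimbals above satisfy it for large $n$, because (3) gives $|\tau|=O(n^4)$.

Let $M^*(N,n)$ be the least $M$ such that, for every transmission, some learner of complexity at most $2^{(N\log n)^2}$ achieves $\mathcal R\le1$ on all these robots with that transmission.

**Corollary 1**

*Under Assumption 1, there is a constant $C$ such that (1) holds for all large $n$, all $1\le N\le n$, and all $n^{-\log n}\le\sigma\le1/(2N)$. In particular, $M^*$ equals $n^N$ up to a polylogarithmic factor for fixed $N$, and*

$$M^*=n^{(1-o(1))N}\qquad\text{whenever }N=n^{o(1)} .$$

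*Proof:* The learner of Proposition 4 has risk at most $1/2$. It applies a fixed matrix of polynomially bounded norm to the data and evaluates the resulting Fourier series. Arithmetic with $O(N\log n)$ digits keeps the risk below 1 and has complexity $n^{O(N)}$. This proves the upper bound.

For the lower bound, let $t=\lceil N\log n\rceil^2$, and take $C$ from Theorem 2. If $n\ge8t^C$, let $K\ge8$ be the largest power of two not exceeding $n/t^C$. Then $\mathcal R_0>6$, so $\mathcal R\le1$ and (13) force

$$M\ge K^N/2\ge\big(n/(8t^C)\big)^N.$$

If $n<8t^C$, the last quantity is below 1, and at least one measurement is needed. Enlarging $C$ gives (1). □

For fixed $N$, these hard robots have $\mathcal R_0\ge n^2/\operatorname{polylog}n$. By Proposition 5, exhaustive search reduces the risk to $\mathcal R_0/100$ with $n\operatorname{polylog}n$ measurements. By (13), an efficient learner needs $n^N/\operatorname{polylog}n$ measurements merely to halve it. The gap is already present with two motors.

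## IV. Discussions

The difficulty comes entirely from the mounting rotations. In Theorem 2, the learner knows the transmission, the joint angles, the link inertias and the loads. It even knows the kinetic energy up to a negligible error. Adding a known friction law that depends on the joint velocities, or known rotor inertias, changes nothing, because these terms can be subtracted.

The theorem concerns the worst case over robots. Its gimbals are large and precisely built, and their transmissions are ideal. It makes no claim about typical industrial arms or about robots with random manufacturing errors. The noise may be as small as $2^{-t}$, but exact measurements of unlimited precision are not covered. For nonlinear loop closures, the lower bound applies to every class containing our gimbals, whereas Proposition 4 need not hold.

The construction also relies on measuring only the $N$ motor torques, as is usual for a closed-loop robot. For open chains with all torques measured, a simpler obstruction applies to arbitrary sampling distributions. For a secret $s\in\{0,1\}^r$, take concurrent axes

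$$\mathbf i,\ (-1)^{s_1}\mathbf k,\ \dots,\ (-1)^{s_r}\mathbf k,\ \mathbf k,$$

with $h=\mathbf j$ on the last link and $h=0$ elsewhere. For uniform $b\in\{0,1\}^r$, hold the arm at the angles $\frac\pi2(0,b_1,\dots,b_r,-\sum_ib_i)$. The torque is $((-1)^{\langle s,b\rangle},0,\dots,0)$. A parity sign flipped with probability $1/4$ and then doubled equals the first torque plus bounded noise of conditional mean zero. Under such noise, distribution-free identification therefore includes learning parity with noise [23].

## V. Conclusion

A robot with coupled joints can carry a pseudorandom table in its gravity torque while its inertia conceals how the table is produced. Under a standard cryptographic assumption, a robot's few parameters therefore do not guarantee efficient identification from few measurements. For a fixed number of motors, a Lagrangian kernel uses the optimal worst-case number of measurements among efficient learners, up to logarithmic factors.

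## Appendix A

*Proof of Proposition 1:* Encode the bits 0 and 1 by the quaternions $1$ and $\mathbf i$. Choose unit quaternions $\alpha,\beta$ with

$$\alpha\mathbf i\alpha^{-1}=(\mathbf i+\mathbf j)/\sqrt2,\qquad\beta(-\mathbf k)\beta^{-1}=\mathbf i,$$

and define

$$\operatorname{NOT}(X)=\mathbf iX^{-1},\qquad \operatorname{AND}(X,Y)=\beta X(\alpha Y\alpha^{-1})X^{-1}(\alpha Y^{-1}\alpha^{-1})\beta^{-1}.$$

The commutator of $\mathbf i$ and $(\mathbf i+\mathbf j)/\sqrt2$ is $((-1+\mathbf k)/\sqrt2)^2=-\mathbf k$, so $\operatorname{AND}(\mathbf i,\mathbf i)=\mathbf i$. Moreover,

$$\operatorname{AND}(X,1)=\operatorname{AND}(1,X)=1\quad\text{for every unit quaternion }X. \tag{14}$$

Thus these operations compute the Boolean gates.

In $F$, substitute $e^{\mathbf i\phi_j(q_i)/2}$ for digit $j$ of motor $i$, and the constant $1$ or $\mathbf i$ for each key bit. This gives a word $P$ with at most $4^d$ cam factors. If $\rho(q_i)>\eta$ for all $i$, then $P=\mathbf i^{F(\kappa,b(q))}$.

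Let $W$ be a balanced tree of AND gates applied to the $N$ factors $e^{\mathbf i\phi_0(q_i)/2}$. It has at most $4N^2$ cam factors. By (14), $W=1$ if some $\rho(q_i)<2\eta$. Also, $W=\mathbf i$ if all $\rho(q_i)>4\eta$. Put

$$Z_1=\operatorname{AND}(P,W),\qquad Z_0=\operatorname{AND}(\operatorname{NOT}(P),W).$$

Read the unreduced word $Z_1Z_1^{-1}Z_0$ as a gimbal. Each cam factor is one joint, and constants are absorbed into mounting rotations within each of the three subwords. There are at most $6(4^d+4N^2)$ joints, and their cams and motors do not depend on $\kappa$.

Place the load $\mathbf k$ at the end of the first subword and $-\mathbf k$ at the tip. With $v(X)=\langle\mathbf k,X\mathbf kX^{-1}\rangle$, the potential is $V=v(Z_1)-v(Z_0)$. Define

$$V_0=1-v(\operatorname{AND}(\mathbf i,W)).$$

If all $\rho(q_i)>\eta$, one of $Z_0,Z_1$ equals $1$ and the other equals $\operatorname{AND}(\mathbf i,W)$. This gives $V=(-1)^{F(\kappa,b(q))}V_0$. If some $\rho(q_i)<2\eta$, then $V=V_0=0$ by (14), whatever the value of $P$. These two cases cover all poses. The periodicity of $V_0$ follows from that of $\phi_0$.

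The set $\{\rho\le4\eta\}$ occupies the fraction $1/(2N)$ of the circle. Fix $i$. With probability at least $1/2$, all other coordinates avoid this set. In that event, $V_0$ goes from 0 to 2 and back to 0 as $q_i$ crosses each arc. Hence

$$\mathbb E_q|\partial_iV_0|\ge\frac12\cdot\frac{4K}{2\pi}=\frac K\pi,$$

and (5) follows by the Cauchy-Schwarz inequality. □

*Proof of Proposition 2:* Work from the tip to the base. Let $\omega_j$ be the angular velocity of the original link $j$, with $\omega_0=0$. Then $\omega_j=\omega_{j-1}+z_j\dot\theta_j$ for a unit vector $z_j$. Let $Q_j$ count the links of the new gimbal from the original link $j$ to the tip, inclusive. Thus $Q_L=1$.

By the four-square theorem, write $Q_j=k_1^2+\dots+k_4^2$ with integers $k_a\ge0$. Form a walk $c_0=0,c_1,\dots,c_r$ with steps $\pm1$. For each $a$ it descends to $-k_a$ and returns to 0, and it ends with one step to $c_r=1$. An excursion of depth $k$ has $2k$ steps and sum $-k^2$. Therefore

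$$\sum_{l=0}^{r-1}c_l=-Q_j,\qquad r\le4\sqrt{Q_j}+1 .$$

Replace joint $j$ by $r$ coaxial joints directed according to these steps. Their total rotation is the original one, and $Q_{j-1}=Q_j+r$. The cross terms cancel in the identity

$$Q_j|\omega_j|^2+\sum_{l=0}^{r-1}|\omega_{j-1}+c_lz_j\dot\theta_j|^2=Q_{j-1}|\omega_{j-1}|^2+\nu_j\dot\theta_j^2,$$

where $\nu_j=Q_j+\sum_{l<r}c_l^2$. The sum on the left accounts for link $j-1$ and the $r-1$ new links. Applying the identity for $j=L,\dots,1$ proves (6).

Finally, $\sqrt{Q_{j-1}}\le\sqrt{Q_j}+2$, so $S+1=Q_0\le(2L+1)^2$. □

*Proof of Proposition 3:* We first approximate $U=e^{\mathbf i\phi/2}$ by a trigonometric polynomial of unit norm. Differentiation turns one convolution into a difference quotient, so

$$\|\phi^{(j)}\|_\infty\le\pi(p/\eta)^j\qquad(j\le p),$$

where the last derivative is a weak one. Put $\Lambda=m/4=\pi p^2/(2\eta)$. Faà di Bruno's formula, written over set partitions, has at most $j^j$ terms. It gives $\|U^{(j)}\|_\infty\le\Lambda^j$ for $j\le p$.

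Regard $U$ as complex valued. Its $k$th Fourier coefficient is at most $(\Lambda/|k|)^p$ in modulus. Hence its partial sum $U_1$ of degree $2\Lambda$ approximates $U$ and its first two derivatives within

$$\sum_{|k|>2\Lambda}k^2(\Lambda/|k|)^p\le16\Lambda^32^{-p}=:\delta\le1 .$$

Let $\Phi=U_1/(1+\delta)$. Then $0\le1-|\Phi|^2\le4\delta$. By the Fejér-Riesz theorem, $1-|\Phi|^2=|\Psi|^2$ for a complex trigonometric polynomial $\Psi$ with frequencies in $[-2\Lambda,2\Lambda]$.

Set $B=\Phi+\Psi\mathbf j$, so that $|B|\equiv1$. Bernstein's inequality gives $\|B^{(j)}\|_\infty\le m^j$. Applied to $\Phi-U_1$ and to $\Psi$, it also bounds the left side of (7) by

$$\delta+4\Lambda^2\delta+8\Lambda^2\sqrt\delta\le m^42^{-p/2}.$$

Next we factor $B$. Write its highest-frequency part as $a\cos(m\theta/2)+a'\sin(m\theta/2)$. The frequency-$m$ part of $|B|^2$ vanishes, so $|a|=|a'|$ and $\langle a,a'\rangle=0$. Thus $a'=au$ for a unit vector $u$, which is arbitrary if $a=0$.

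The highest-frequency part is then $ae^{um\theta/2}$, and all other frequencies are at most $m/2-1$. Consequently $Be^{-u\theta/2}$ has unit norm, and its frequencies are at most $(m-1)/2$ and congruent to this number modulo 1. After $m$ repetitions we reach a constant. Hence $B=Y_1\cdots Y_m$ with factors of the form (2).

Finally, we balance the links. Let $B_l=Y_1\cdots Y_l$ and $w_l=2B_l'B_l^{-1}$. For each $e\in\{\mathbf i,\mathbf j,\mathbf k\}$ in turn, the module contains the joints $eY_1e^{-1},\dots,eY_me^{-1}$, followed by their inverses in reverse order. It ends with $Y_1,\dots,Y_m$. It therefore has $7m$ joints and total rotation $B$.

Give inertia 2 to the three links at which an excursion turns back and to the last $m$ links. Give inertia 1 to all others. For each $e\in\{1,\mathbf i,\mathbf j,\mathbf k\}$ and $1\le l\le m$, the links corresponding to $eB_le^{-1}$ then have total inertia 2. The remaining three links move with the base.

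If the base has orientation $X$, a link corresponding to $eB_le^{-1}$ has angular velocity

$$\Omega+\dot\theta\,Xew_le^{-1}X^{-1}.$$

For every pure quaternion $w$, the sum of $ewe^{-1}$ over the four values of $e$ is zero. The cross terms in the kinetic energy therefore cancel exactly. This gives (8), with $\lambda_\phi=8\sum_l|w_l|^2$. □

## Appendix B

*Proof of Proposition 4:* The position of a material point is a trigonometric polynomial of degree at most one in each joint angle, and hence of degree at most $n_i$ in $q_i$. It follows that $\mathcal L=\frac12\dot q^TA(q)\dot q-V(q)$, where $A$ is symmetric and both $A$ and $V$ have degree at most $2n_i$ in $q_i$. The functions of this form constitute the RKHS of (12).

Use the regular grid with $4n_i+1$ points in coordinate $i$. At each grid pose, measure with $\dot q=0$ and $\ddot q=0,e_1,\dots,e_N$, where the $e_j$ are the coordinate vectors. The number of states is

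$$(N+1)\prod_i(4n_i+1)\le(N+1)(1+4n/N)^N.$$

The least-squares error at these states is an orthogonal projection of the noise. Grid averages are exact for trigonometric polynomials of degree at most $4n_i$ in $q_i$. The errors $\Delta g$ and $\Delta A$ therefore satisfy

$$\mathbb E|\Delta g|^2+\sum_{j=1}^N\mathbb E|\Delta g+\Delta A\,e_j|^2\le N(N+1)\sigma^2 .$$

This proves the first claim and gives $\mathbb E\|\Delta A\|_F^2\le4N^3\sigma^2$. The full torque error is

$$\Delta A\,\ddot q+\Big(\frac{d}{dt}\Delta A\Big)\dot q-\tfrac12\nabla_q(\dot q^T\Delta A\,\dot q)+\Delta g .$$

By Parseval's identity, $\partial_i$ multiplies these $L^2$ norms by at most $2n_i$. The second claim follows. □

*Proof of Proposition 5:* The holding torque is $O(n^2)$-Lipschitz in the $2n$ mounting rotations, with respect to their maximum distance. Hence $(Cn/\gamma)^{6n}$ candidates approximate every possible $g$ uniformly within $\gamma$. Choose the candidate $g'$ of least empirical squared error.

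For each candidate, the variable

$$|g'-y|^2-|g-y|^2=|g'-g|^2-2\sigma\langle g'-g,\zeta\rangle$$

has mean $\mathbb E_q|g'-g|^2$. By (4), it is sub-Gaussian with parameter $O(n^2)$. The expected largest deviation of its empirical mean, over all candidates, is $O\big(n^2\sqrt{n\log(n/\gamma)/M}\big)$. The risk is at most $\gamma^2$ plus twice this quantity. □

*Proof of Theorem 2:* We may assume $M\le K^N\le2^t$. In each part, we apply Theorem 1 to a formula of depth $O(\log t)$ with $\varepsilon=2^{-C_1t}$, where the integer constant $C_1\ge8$ is fixed below. Since $N\le t$, (9) gives $n\le Kt^C\le2^{2t}$ for large $t_0$. By (4) and (11),

$$|\mathcal R_0-\Gamma|=O(n\varepsilon). \tag{15}$$

Together with (5), this gives $\mathcal R_0\ge NK^2/10$.

Call an experiment *ideal* if $\tau_f$ replaces $\tau$, both in the measurements and in the prediction target. We use two observations.

First, two Gaussians of covariance $\sigma^2I$ whose means differ by at most $\varepsilon$ have total variation distance at most $\varepsilon/\sigma$. Couple the measurements one at a time. For $f=F(\kappa,\cdot)$, the real and ideal transcripts then agree except with probability

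$$M\varepsilon/\sigma\le2^{-6t}. \tag{16}$$

Second, suppose that $f$ is uniformly random. An ideal measurement depends on $f$ only through its value on one cell. Given the transcript and the values on the visited cells, the signs of all other cells remain uniform. At a pose in such a cell, any prediction has conditional expected loss at least $|\nabla V_0(q)|^2$. By periodicity, every cell contributes equally to $\Gamma$. Hence

$$\mathcal R_{\rm ideal}\ge(1-M/K^N)\,\Gamma\qquad\text{for uniformly random }f. \tag{17}$$

*Part 1.* Use the formula $F_{C_1t}$ of Assumption 1, padding addresses with zeros. Add two key bits that can override its output by 0 or by 1. This adds 2 to the depth. The random gimbal uses the key distribution of Assumption 1 with no override.

Projecting $\hat g$ onto the ball of radius $2n$ cannot increase its risk, by (4). After this projection, the loss in both the real and ideal experiments is at most $25n^2$.

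Given an oracle for any $f$, we simulate the ideal experiment as follows. At a state $x$, query $f(b(q))$. Then evaluate the torque of a member of the family whose output is overridden by this bit. By (11), the result is within $\varepsilon$ of $\tau_f(x)$.

Only two fixed gimbals are needed for this purpose. Store their mounting rotations in the circuit to $O(C_1t)$ digits. Differentiating (2) and (3) evaluates their torques to accuracy $\varepsilon$ at a cost polynomial in $n$ and $C_1t$. Add Gaussian noise and pass the digits to the learner.

At the end, draw the test pose and evaluate its target in the same way. Accept with probability equal to the loss divided by $25n^2$.

The learner reads at most $2^t$ digits. All sampling and rounding can therefore be done with total error $O(\varepsilon)$ by a circuit of size $2^{ct}\operatorname{poly}(C_1t)$, where $c$ is an absolute constant. Fix $C_1\ge\max(8,c+1)$. For large $t$, Assumption 1 shows that the acceptance probabilities for pseudorandom and random $f$ differ by at most $2^{-C_1t}$.

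The coupling bound (16), up to a constant factor, also compares the simulation with the ideal experiment. Combining these estimates with (17) gives

$$\mathcal R\ge(1-M/K^N)\Gamma-O(n^22^{-6t})\ge(1-M/K^N)\Gamma-O(2^{-2t}).$$

Since $\mathcal R_0\ge2/5$, (13) follows from (15).

*Part 2.* Take $F(\kappa,b)=\kappa_0\oplus\bigoplus_j\kappa_jb_j$ with uniform key bits. This formula has depth $O(\log t)$. The signs of the cells have mean zero and are pairwise uncorrelated. The ideal risk of a linear learner depends only on these first two moments, so (17) holds for it.

Write $\hat g=Ty+g_0$, where $y$ stacks the measurements. The coefficients $T$ and $g_0$ may depend on the test pose and the design, but not on the key or the noise. We may assume that $\mathcal R$ is finite. The noise alone gives $\mathcal R\ge\sigma^2\,\mathbb E\|T\|_F^2$. By (11) and the triangle inequality in $L^2$,

$$\sqrt{\mathcal R_{\rm ideal}}\le\big(1+\varepsilon\sqrt M/\sigma\big)\sqrt{\mathcal R}+\varepsilon .$$

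Together with (15) and (17), this proves (13).

*Part 3.* Let $\kappa$ be a uniform address, and let $F(\kappa,b)=1$ exactly when $b=\kappa$. This formula also has depth $O(\log t)$. The holding torques for distinct keys differ in the uniform norm by at least $2\sqrt\Gamma-2\varepsilon>K/2$. Any prediction is therefore within $K/4$ of the holding torque for at most one key.

Couple the ideal experiment with the one for $f\equiv0$. They agree unless the learner visits cell $\kappa$. The experiment for $f\equiv0$ is independent of $\kappa$. It visits at most $M$ cells, and its prediction fits at most one further key. The ideal success probability is thus at most $(M+1)/K^N$, and (16) completes the proof. □
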